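# The cost of unbound variables in SPARQL patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angles and Gutierrez translated the core patterns of SPARQL into a multiset relational algebra. We ask how efficient such a translation can be. We count the tuples read and written by plans that use binary joins and compare data values only for equality. For MINUS over $k$ possibly unbound variables, the optimal worst-case cost per input tuple is $\Theta(2^k/\sqrt{k})$. The lower bound is unconditional, holds for AND and OPTIONAL too, and survives the addition of DISTINCT, INTERSECT ALL, EXCEPT ALL and counting. Without the last two, no plans for MINUS that depend only on $k$ have cost $2^{o(k)}N^{2-\varepsilon}$ on $N$ input tuples, for any $\varepsilon>0$.

## 1 Introduction

Relational algebra compares tuples by equality. SPARQL compares solution mappings by *compatibility*, under which an unbound variable agrees with everything. For example, write $\bot$ for "unbound", and let $R=\{(a,b),(c,d)\}$ and $S=\{(a,\bot)\}$. Then $R$ EXCEPT $S$ keeps both tuples of $R$, while $R$ MINUS $S$ keeps only $(c,d)$.

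This distinction does not affect expressive power. Angles and Gutierrez [1] replace the compatibility-based difference DIFF by the equality-based EXCEPT. They then translate the resulting patterns into multiset Datalog and into a *Multiset Relational Algebra* (MRA), whose operators are selection, projection, natural join, arithmetic union and filter difference. One application they propose is the translation of SPARQL into SQL.

Can the translation also be made efficient? The proof sketch of [1, Lemma 2] suggests filling the unbound entries with a fresh constant and then testing equality. This would cost a constant per tuple, but it fails on the example above. A correct alternative, when $R$ has no unbound entries, is to split $S$ according to which of its $k$ variables are bound and to perform one join for each part. This reads $R$ up to $2^k$ times.

We show that the best translation saves a factor of order $\sqrt{k}$ over this enumeration, and no more. Table 1 summarizes the results. Throughout,

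$$C_k=\binom{k}{\lfloor k/2\rfloor}=\Theta(2^k/\sqrt{k}).$$

**Table 1.** Cost of evaluating one operator on $N$ tuples over $k$ variables. Plans and their cost are defined in Section 2.

| Operator | Plans | Worst-case cost | Source |
|---|---|---|---|
| EXCEPT | MRA | at most $2N$ | immediate |
| DIFF, MINUS, AND, OPT | all | at least $C_kN/4$, for arbitrarily large $N$ | Theorem 1 |
| DIFF, MINUS | MRA | $O(C_kN)$ | Theorem 2 |
| DIFF, MINUS, AND | non-counting, independent of $N$ | not $2^{o(k)}N^{2-\varepsilon}$ | Theorem 3 |

**Contributions.** We determine, up to a constant factor, the cost of reducing compatibility to equality in a difference. For *users*, this identifies an exponential cost in the number of possibly unbound variables that no rewriting into these plans removes. It already occurs for a pattern of size $O(k)$ over RDF graphs (Corollary 1). For *developers*, it gives a plan of optimal order and shows that the multiset operators missing from MRA do not improve it. For *theoreticians*, it gives an unconditional analogue, for non-counting plans, of the quadratic barrier known for SQL's NOT IN under a complexity assumption [4].

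Section 2 fixes the model. Sections 3 and 4 prove the matching bounds, and Section 5 proves the near-quadratic bound. Section 6 discusses earlier work and the limits of the results.

## 2 Compatibility operators and relational plans

**Multiset relations.** Values are of two kinds, each countably infinite. *Constants* may be mentioned by a plan, and include $\bot$ and the natural numbers. *Atoms* stand for the data values that the plan does not mention.

A *relation* $E$ over a finite set of attributes assigns a multiplicity $E(t)\in\mathbb N$ to each tuple $t$. Its *support*, the set of tuples of positive multiplicity, is finite. We write $t\in E$ for membership in the support and $|E|$ for the size of the support. The restriction of $t$ to the attributes $K$ is $t[K]$.

**SPARQL operators.** An *input* is a pair $(R,S)$ of relations over $[k]=\{1,\dots,k\}$, and its size is $N=|R|+|S|$. The *domain* of a tuple is the set of attributes where it is not $\bot$. A relation is *total* if $\bot$ does not occur in it, and an input is *left-total* if $R$ is total. Two tuples are *compatible* if they agree on the intersection of their domains. The operators are those of [1]:

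- $R$ DIFF $S$ keeps, with their multiplicities, the tuples of $R$ compatible with no tuple of $S$.
- $R$ MINUS $S$ is the same, except that pairs with disjoint domains are ignored.
- $R$ AND $S$ merges all compatible pairs. It multiplies the multiplicities within a pair and adds those of equal results.
- $R$ OPT $S$ is the arithmetic union of $R$ AND $S$ and $R$ DIFF $S$.

DIFF is also the meaning of a multi-column NOT IN in SQL when $\bot$ is read as NULL.

**Plans.** We allow considerably more than MRA, which strengthens the lower bounds.

**Definition 1 (Plan).** A *plan* is a finite sequence of steps. Each step computes a relation $E$ from input relations or results of earlier steps, in one of five ways.

1. *Constant.* $E$ is a fixed relation without atoms.
2. *Map.* $E(t)=\sum_{g(s)=t}E_1(s)$, where $g$ is a partial function on tuples that commutes with all permutations of the atoms.
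3. *Natural join.* $E(t)=E_1(t_1)E_2(t_2)$, where the *halves* $t_1,t_2$ are the restrictions of $t$ to the attributes of $E_1,E_2$. The restriction of a tuple to the common attributes is its *key*.
4. *Combination.* $E(t)=f(E_1(t),E_2(t))$, where $E_1,E_2$ have the same attributes and $f:\mathbb N^2\to\mathbb N$ satisfies $f(0,0)=0$.
5. *Count.* $E$ contains, once, the tuple $(t,E_1(t))$ for every $t\in E_1$.

The last relation is the output. The *cost* of a step is the sum of the sizes of its operands and its result. The cost of a plan on an input is the sum of the costs of its steps.

Maps include selection, projection, renaming, copying of attributes and arbitrary computation on constants. Every atom of $g(s)$ occurs in $s$: otherwise, exchanging it with a fresh atom would fix $s$ and change $g(s)$.

Combinations include arithmetic union $\uplus$ and the filter difference $\setminus$, for which $f(a,b)$ is $a$ if $b=0$ and is $0$ otherwise. They also include DISTINCT, INTERSECT ALL, maximum union and EXCEPT ALL.

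An *MRA plan* uses only constants, selection, projection, renaming, natural join, $\uplus$ and $\setminus$. Unlike an expression, it may reuse a result.

The cost is the usual one for hash-based evaluation, with duplicates stored as counters. Each rule of a normalized Datalog program [1, Lemma 3] takes a constant number of steps. So the lower bounds apply, up to a constant factor, to such programs when each rule is charged for the facts of the predicates in its body and head.

We repeatedly use the following fact, which is immediate by induction on the steps: *a permutation of the atoms that preserves the input preserves every relation of the plan.*

## 3 A lower bound for all multiset operators

We build an input on which nothing matches, but on which a plan must verify this separately for each of $C_k$ domains. Each verification processes as many tuples as $R$ has.

### 3.1 The hard inputs

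Fix $1\le d<k$ and a prime $q\ge\binom kd$. Since $q\ge k$, the numbers $1,\dots,k$ are distinct in $\mathbb F_q$.

We use atoms $(i,a,b)\in[k]\times\mathbb F_q\times\mathbb F_q$, and call $i$ the *column* of the atom. For a tuple $t$ over any attributes, $\operatorname{col}(t)$ is the set of columns of its atoms. We call $t$ *wide* if $|\operatorname{col}(t)|>d$.

Let $\Gamma$ be the additive group of pairs $(p,p')$ of polynomials over $\mathbb F_q$ with $\deg p\le d$ and $\deg p'\le d-2$. When $d=1$, this means $p'=0$. The group has $q^{2d}$ elements, and acts on atoms by

$$(i,a,b)\mapsto(i,\;a+p(i),\;b+p'(i)).$$

Let $R$ be the orbit of the tuple $((1,0,0),\dots,(k,0,0))$. For a $d$-element set $T\subseteq[k]$, let $z_T$ be the permutation that adds $1$ to the last component of every atom of column $\min T$. Define the set

$$S_T=z_T^{-1}(\pi_TR).$$

Let $S$ be the union of all the sets $S_T$, padded with $\bot$, and let $I=(R,S)$. Let $I_T$ be the input obtained from $I$ by replacing $S_T$ with $z_T(S_T)=\pi_TR$. All multiplicities are $1$.

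**Lemma 1.**

1. *The $\Gamma$-orbit of every wide tuple has $|R|=q^{2d}$ elements.*
2. *For every $K\subsetneq T$, some $\gamma\in\Gamma$ agrees with $z_T$ on all atoms whose column is in $K$.*
3. *$S_T$ and $\pi_TR$ are disjoint.*
4. *$\Gamma$ preserves $I$, and $|S|\le|R|$.*

*Proof.* (1) If $(p,p')$ fixes a wide tuple, both polynomials have $d+1$ roots and hence are zero. The tuples of $R$ are wide.

(2) Take $p=0$, and interpolate $p'$ on the at most $d-1$ points of $K$.

(3) A common tuple would give a polynomial of degree at most $d-2$ that is $1$ at $\min T$ and $0$ at the other $d-1$ points of $T$. There is no such polynomial.

(4) The permutation $z_T$ commutes with $\Gamma$, so $\Gamma$ preserves $S_T$. Moreover $|S_T|=q^d\cdot q^{d-1}=|R|/q$, and there are at most $q$ sets $T$. ∎

The two polynomials have different roles. The polynomial $p'$ hides the difference between $S_T$ and $\pi_TR$ from every smaller set of columns. The polynomial $p$ makes every larger set of columns $q$ times more expensive than $T$.

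### 3.2 Sets that a plan must expose

**Definition 2 (Exposed set).** Run a plan on $I$. A $d$-element set $T$ is *exposed* if one of the following happens.

- (E1) A map sends a wide tuple of its operand to a tuple with column set $T$.
- (E2) A wide tuple in an operand of a join has a key with column set $T$.
- (E3) A wide tuple in the result of a join has a half with column set $T$.

**Lemma 2.** *Suppose that $T$ is not exposed, and put $z=z_T$. Let $E$ and $E'$ be the values of any relation of the plan on $I$ and on $I_T$. Then*

$$E'(zt)=E(t)\quad\text{if }\operatorname{col}(t)\subseteq T,\tag{a}$$

$$E'(t)=E(t)\quad\text{if }\operatorname{col}(t)\ne T.\tag{b}$$

*Proof.* If $\operatorname{col}(t)\subsetneq T$, then $E(zt)=E(t)$ by Lemma 1(2) and the $\Gamma$-invariance of $E$. So (a) and (b) are equivalent on the set of these tuples, and it suffices to prove either one there.

Both statements hold for the input relations and for constants. Combinations and counts preserve them, because these steps treat each tuple separately and do not change its columns. It remains to consider maps and joins.

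*Maps.* Let $E=g(E_1)$. First suppose $\operatorname{col}(t)=T$. A preimage $s$ of $t$ either has column set $T$ or is wide. If it is wide, then $E_1(s)=E_1(zs)=0$ because (E1) fails, and so $E_1'(zs)=0$ by (b). Applying (a) to the other preimages gives

$$E'(zt)=\sum_{g(s)=t}E_1'(zs)=\sum_{g(s)=t}E_1(s)=E(t).$$

Now suppose $\operatorname{col}(t)\ne T$. Preimages whose column set is not $T$ contribute equally in both runs, by (b). Preimages with column set $T$ exist only if $\operatorname{col}(t)\subsetneq T$. Their contribution on $I$ is

$$h(t)=\sum_{g(s)=t,\ \operatorname{col}(s)=T}E_1(s),$$

and by (a) their contribution on $I_T$ is $h(z^{-1}t)$. The function $h$ is $\Gamma$-invariant, so these two numbers are equal by Lemma 1(2).

*Joins.* Let $E=E_1\bowtie E_2$, and let $t$ have halves $t_1,t_2$ and key $u$. If $\operatorname{col}(t)\subseteq T$, apply (a) to both halves. If $\operatorname{col}(t)\not\subseteq T$ and neither half has column set $T$, apply (b) to both halves.

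By symmetry, the remaining case is $\operatorname{col}(t_1)=T$ and $\operatorname{col}(t_2)\not\subseteq T$. We show that $E(t)=E'(t)=0$. By (b), $E_2'(t_2)=E_2(t_2)$, so we may assume $t_2\in E_2$.

We have $\operatorname{col}(u)\subsetneq T$, since otherwise $t_2$ would witness (E2). Also, no tuple of $E_1$ with column set $T$ has key $u$, since its join with $t_2$ would witness (E3). In particular $E_1(t_1)=0$.

Choose $\gamma\in\Gamma$ that agrees with $z$ on the columns of $u$. The tuple $\gamma z^{-1}t_1$ has column set $T$ and key $u$. Hence

$$E_1'(t_1)=E_1(z^{-1}t_1)=E_1(\gamma z^{-1}t_1)=0.\qquad∎$$

**Theorem 1.** *Let $k\ge2$, and fix one of the operators DIFF, MINUS, AND, OPT. There are arbitrarily large left-total inputs on which every plan that computes the operator on all left-total inputs has cost at least $C_kN/4$. The output on these inputs has at most $N$ distinct tuples.*

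*Proof.* Take $d=\lfloor k/2\rfloor$ and any prime $q\ge C_k$. By Lemma 1(3), no tuple of $R$ has a compatible partner in $I$. In $I_T$, every tuple of $R$ has exactly one, and the domain of that partner is nonempty.

Thus a tuple $x\in R$ has different output multiplicities on $I$ and $I_T$ under DIFF, MINUS and AND. For OPT, give all tuples of the right operand multiplicity $2$ in both inputs. This affects neither lemma, and the output multiplicities of $x$ become $1$ and $2$.

Since $\operatorname{col}(x)=[k]\ne T$, statement (b) of Lemma 2 shows that a correct plan exposes all $C_k$ sets $T$.

Each exposure is witnessed by a wide tuple in an operand or result of some step. The whole orbit of this tuple lies in the same relation, and contributes $|R|$ to the cost of the step. An orbit in an operand witnesses at most one set for that step, and an orbit in a result witnesses at most two. So the cost is at least $C_k|R|/2\ge C_kN/4$. ∎

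The hard input does not depend on the plan. The bound therefore holds even if an optimizer inspects the whole input before choosing among correct plans.

Lemma 2 also gives $|E'|=|E|$. So the proof applies to terminating programs that choose each step from the sizes of earlier results, including fixpoint iterations. If $T$ is not exposed, such a program takes the same steps on $I$ and on $I_T$.

### 3.3 From operators to patterns

For a constant $c$, let $Q_c$ be the pattern that selects $?X_1,\dots,?X_k$ from

$$(\cdots((?Y,\mathit{type},c)\ \mathrm{OPT}\ (?Y,p_1,?X_1))\cdots\ \mathrm{OPT}\ (?Y,p_k,?X_k)).$$

The pattern $P_k=(Q_{\mathit{left}}\ \mathrm{MINUS}\ Q_{\mathit{right}})$ has $O(k)$ symbols.

**Corollary 1.** *For all sufficiently large $k$, every plan that computes $P_k$ from the ternary relation of RDF triples has cost $\Omega(2^kk^{-3/2}|G|)$ on arbitrarily large graphs $G$.*

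*Proof.* Encode a duplicate-free input $(R,S)$ as a graph $G$. Each tuple $t$ of $R$ receives a fresh atom $u$, the triple $(u,\mathit{type},\mathit{left})$, and the triples $(u,p_i,t[i])$ for $i$ in its domain. Tuples of $S$ are encoded in the same way with $\mathit{right}$. Then $P_k$ evaluates to $R$ MINUS $S$, and $|G|\le(k+1)N$.

We turn a plan on $G$ into a plan on $(R,S)$ by replacing each attribute with a block of $k+1$ attributes. The subject for $t\in R$ is written $(1,t)$, the subject for $t\in S$ is written $(2,t)$, and any other value $v$ is written $(0,v,\bot,\dots,\bot)$. Maps and unions produce the encoded graph at cost $O(k^2N)$.

Constants, joins and combinations carry over directly. A count needs one extra map to encode the number. A map $g$ is simulated by decoding, applying $g$, and encoding again, where decoding assigns distinct fresh atoms to distinct subject blocks. Because $g$ commutes with permutations of atoms, the simulation does not depend on this assignment and is itself a map. A final map decodes the output.

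A plan of cost $c$ on $G$ thus yields a plan of cost $O(c+k^2N)$ on $(R,S)$. The new plan is correct on $I$ and all the $I_T$, which is all that the proof of Theorem 1 uses. Hence $c=\Omega(C_kN)$ for large $k$. ∎

The auxiliary predicates $\mathit{term}$, $\mathit{Null}$ and $\mathit{comp}$ of [1] can be computed at cost $O(|G|)$. Supplying them with the graph does not change the conclusion.

## 4 A matching plan in MRA

We now show that the operators of MRA attain the bound of Theorem 1 for the two differences, even when both operands contain $\bot$.

Only supports matter in this section. Once a relation $R'$ has the support of the answer, $R\setminus(R\setminus R')$ has the correct multiplicities as well. We use two elementary operations.

- If the attributes of $Y$ are among those of $X$, then $X\bowtie Y$ and $X\setminus(X\bowtie Y)$ split $X$ into the tuples that match $Y$ and those that do not. This costs $O(|X|+|Y|)$.
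- A binary tree of selections splits a relation $Y$ with at most $k$ attributes into the parts $Y_B$ of domain $B$. This costs $O(k|Y|)$, and so does reassembling the parts.

We also use the theorem that the subsets of an $a$-element set can be partitioned into $\binom a{\lfloor a/2\rfloor}$ chains under inclusion [7].

### 4.1 One total operand

The following construction applies the rectangle search of Srinivasan, Suri and Varghese [11] to products of such chains.

**Lemma 3.** *Let $X,Y$ be relations over $A\subseteq[k]$, with $X$ total. Both $X$ DIFF $Y$ and $Y$ DIFF $X$ have MRA plans of cost $O(C_k|X|+k2^{3k/4}|Y|)$.*

*Proof.* Call a set *short* if it has at most $3k/4$ elements. By the entropy bound on binomial sums, at most $2^{0.82k}=O(C_k)$ subsets of $[k]$ are not short. For each such $B\subseteq A$, match $X$ against $\pi_BY_B$ and $Y_B$ against $\pi_BX$, at cost $O(|X|+|Y_B|)$. It remains to treat the case where all domains in $Y$ are short.

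*Markers.* For $K\subseteq A$, define

$$D_K=\pi_KY_K\ \uplus\biguplus_{i\in A\setminus K}\pi_KD_{K\cup\{i\}},\qquad F_K=\pi_KY_K\ \uplus\biguplus_{i\in K}\bigl(D_K\bowtie F_{K\setminus\{i\}}\bigr).$$

Thus $D_K$ consists of the restrictions to $K$ of the tuples of $Y$ whose domain contains $K$. By induction on $|K|$, the relation $F_K$ consists of those $u\in D_K$ with $u[B]\in\pi_BY_B$ for some $B\subseteq K$.

We have $\sum_K|D_K|\le2^{3k/4}|Y|$. Each of these relations is used $O(k)$ times, and each partial union is contained in the corresponding $D_K$. So computing them all costs $O(k2^{3k/4}|Y|)$.

*Walks.* Split $A$ into two parts, of at most $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$ elements. Partition the subsets of each part into chains as above. A pair of chains $U_1\subset\dots\subset U_a$ and $V_1\subset\dots\subset V_b$, one from each part, forms a *grid* whose position $(i,j)$ is the set $U_i\cup V_j$. Every $K\subseteq A$ is a position of exactly one grid, and

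$$\sum_{\text{grids}}(a+b)\le2^{\lceil k/2\rceil}C_{\lfloor k/2\rfloor}+2^{\lfloor k/2\rfloor}C_{\lceil k/2\rceil}=O(C_k).$$

In each grid, every $x\in X$ starts at $(1,b)$. At position $K=U_i\cup V_j$ it *succeeds* if $x[K]\in D_K$. It moves to $(i+1,j)$ if it succeeds and to $(i,j-1)$ otherwise, until it leaves the grid. The walks have the following property:

$$\text{if }x[B]\in D_B,\text{ then }x\text{ visits and succeeds at some }K\supseteq B.\tag{$*$}$$

Indeed, let $B=U_r\cup V_s$. The test succeeds at every $(i,s)$ with $i\le r$. So the walk keeps $j\ge s$ as long as $i\le r$, and it must succeed at some $(r,j)$ with $j\ge s$.

The plan has one relation for the visitors of each position $K$. This relation is the union of at most two incoming relations, and it is split by matching against $D_K$. A tuple visits fewer than $a+b$ positions of a grid, and the grid has $a+b$ exits. Running all walks, and collecting the tuples that leave each grid, therefore costs $O(C_k|X|+\sum_K|D_K|)$.

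*The two differences.* For $X$ DIFF $Y$, pass $X$ through the grids one after another, deleting at each position $K$ the visitors that match $F_K$. Only tuples compatible with a tuple of $Y$ are deleted, and by $(*)$ all of these are.

For $Y$ DIFF $X$, run the walks without deletions. Let $X^K$ hold the visitors that succeed at $K$, and put

$$W_K=\pi_KX^K\ \uplus\biguplus_{i\in A\setminus K}\pi_KW_{K\cup\{i\}}.$$

By $(*)$, the support of $W_K$ is $D_K\cap\pi_KX$. Delete from each $Y_B$ the tuples that match $W_B$. These steps cost $O(C_k|X|+k\sum_K|D_K|)$. ∎

### 4.2 Arbitrary operands

**Theorem 2.** *For every $k\ge1$, DIFF and MINUS over $[k]$ have MRA plans of cost $O(C_kN)$ on all inputs. The implied constant does not depend on $k$.*

*Proof.* Let $h=\lfloor k/64\rfloor$. Call a domain *dense* if it omits fewer than $2h$ attributes, and *sparse* otherwise. By the entropy bound there are at most $2^{0.21k}$ dense domains. For DIFF, we delete the tuples of $R$ that have a compatible partner, according to the two domains involved.

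*One of the domains is dense.* For each dense $A$, apply Lemma 3 to $X=\pi_AR_A$ and $Y=\pi_AS$. For each dense $B$, apply it to $X=\pi_BS_B$ and $Y=\pi_BR$. In each case, delete the tuples of $R_A$, respectively $R$, whose projections are eliminated. The total cost is $O(C_kN+k2^{0.96k}N)=O(C_kN)$.

*Both domains are sparse.* For sparse $A,B$, there is a prefix or suffix $L$ of $[k]$ such that $A$ omits at least $h$ attributes inside $L$ and $B$ omits at least $h$ attributes outside $L$. To find it, take the shortest prefix in which one of the two sets omits $h$ attributes, and use this prefix or its complement. Give the pair $(A,B)$ the *label*

$$\bigl(L,\ \ A\cap B,\ \ (A\cap L)\cup(B\setminus L)\bigr).$$

For fixed $A$ and $L$, this triple does not depend on $B\cap(L\setminus A)$. For fixed $B$ and $L$, it does not depend on $A\setminus(L\cup B)$. So each domain occurs, on either side, with at most $2(k+1)2^{k-h}$ labels.

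Suppose that $(A,B)$ and $(A',B')$ have the same label, with middle component $K$. Then $A$ and $A'$ agree inside $L$, and $B$ and $B'$ agree outside $L$. It follows that $A\cap B'=K$. Hence, between any left domain and any right domain occurring with this label, compatibility is equality on $K$.

For each label, form the union of the relevant relations $\pi_KS_B$ by a binary tree of depth at most $k$. Do the same for the relevant $\pi_KR_A$. Intersect the root of the second tree with the root of the first. Then, going down the second tree, intersect every node with its updated parent. The leaf for $A$ now holds exactly its keys that have a partner, and we delete their matches from $R_A$.

This costs $O(k)$ per participating tuple and label. The total is $O(k^22^{k-h}N)=O(C_kN)$.

For MINUS, skip the labels with $K=\emptyset$. In each use of Lemma 3, set aside the tuple of $Y$ with empty domain, so that it neither causes nor undergoes a deletion. ∎

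These plans have $2^{O(k)}$ steps, and none of their relations has more than $k$ attributes.

## 5 A near-quadratic lower bound

Theorem 1 leaves room for a compromise, such as cost $k^{O(1)}N^{3/2}$. We now exclude this for MRA and some of its extensions.

**Definition 3 (Non-counting plan).** A plan is *non-counting* if it has no count step and, in each combination, whether $f(a,b)>0$ depends only on whether $a>0$ and whether $b>0$.

This allows all of MRA, all maps, DISTINCT, INTERSECT ALL and maximum union. It excludes EXCEPT ALL. In a non-counting plan the supports of the operands determine the support of the result, so in this section we identify relations with their supports.

**Theorem 3.** *For every $\varepsilon>0$ there are $\delta>0$ and $k_0$ with the following property. Let $k\ge k_0$, and let a non-counting plan compute DIFF, MINUS or AND on all left-total inputs over $[k]$. Then its cost exceeds $2^{\delta k}N^{2-\varepsilon}$ on some left-total input.*

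### 5.1 Symbolic evaluation

Let $\mathcal T$ be a family of $d$-element subsets of $[k]$, where $1\le d<k$. We call an input *uniform* if:

- $R$ is nonempty and total;
- $S$ is the union of relations $S_T$ with domain $T$, for $T\in\mathcal T$;
- all values other than $\bot$ are atoms, and each atom occurs under only one attribute, its column;
- $\pi_KS_T=\pi_KR$ whenever $K\subsetneq T\in\mathcal T$.

The input *separates* $T$ if $\pi_TS_T$ and $\pi_TR$ are disjoint.

A *template* $\theta$ is a tuple of constants and symbols $\#1,\dots,\#k$. Let $\operatorname{col}(\theta)$ be the set of $i$ such that $\#i$ occurs in $\theta$. Let $\theta(x)$ be the result of replacing each $\#i$ by $x[i]$. There are two kinds of *cells*:

- the *$R$-cell* of any template $\theta$, which denotes $\{\theta(x):x\in R\}$;
- the *$S$-cell* of a template $\theta$ with $\operatorname{col}(\theta)=T\in\mathcal T$, which denotes $\{\theta(y):y\in S_T\}$.

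On a uniform input, cells with different templates are disjoint.

We assign a finite set of cells to each relation of a non-counting plan, without reference to any input.

1. *Inputs and constants.* The relation $R$ receives the $R$-cell of $(\#1,\dots,\#k)$. The relation $S$ receives the $S$-cells that describe its parts $S_T$. A constant relation receives the $R$-cells of its tuples.
2. *Map.* Any two instances of a template $\theta$ differ by a permutation of atoms. So either $g$ is undefined on all of them, and the cell is dropped, or $g(\theta(x))=\theta'(x)$ for a fixed $\theta'$ with $\operatorname{col}(\theta')\subseteq\operatorname{col}(\theta)$. In the second case the cell receives the template $\theta'$ and keeps its kind, except that an $S$-cell that loses a column becomes an $R$-cell.
3. *Combination.* Apply the corresponding Boolean operation to the two sets of cells.
4. *Join.* Consider a cell from each operand such that the two templates have the same key. Let $K$ be the column set of this key. The pair *fits* unless $K\in\mathcal T$ and the kinds differ. A fitting pair is *expanding* if both templates have a column outside $K$. If there is an expanding pair, the evaluation stops. Otherwise each fitting pair contributes its merged template, with the kind of the cell that has more columns. If both cells have column set $K$, their kinds agree.

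A set $T\in\mathcal T$ is *probed* if it is the column set of some assigned $R$-cell, or of the key of an $R$-cell in an operand of a join.

**Lemma 4.** *On a uniform input that separates all probed sets, every relation that has been assigned cells is the disjoint union of these cells. The two cells of a fitting pair have the same set of keys.*

*Proof.* Consider a fitting pair with key columns $K$. If $K\in\mathcal T$, both cells draw their keys from $\pi_KR$, or both from $\pi_KS_K$. If $K\notin\mathcal T$, uniformity shows that both draw them from $\pi_KR$. This proves the second statement.

Distinct assigned cells are disjoint. Indeed, if they share a template, then its column set is probed and hence separated.

The first statement now follows by induction on the steps. The rule for maps is correct by uniformity, and the rule for combinations by disjointness. In a join, a pair that does not fit produces nothing: either the keys of its templates differ, or its key columns form a probed, hence separated, set. In a fitting pair that is not expanding, one cell has exactly one tuple for each key. The pair then produces exactly the merged cell. ∎

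### 5.2 Proof of Theorem 3

We may assume $\varepsilon<1$. Logarithms are in base $2$. Choose a power of two $m\ge4$ such that

$$\frac{m^2}{2\log m}\ge4(4m)^{2-\varepsilon}.$$

Set $\delta=1/m$ and $k_0=m(m+1)$. For $k\ge k_0$, let $d=\lfloor k/m\rfloor$, and fix $d$ disjoint *blocks* of $m$ columns each. Let $\mathcal T$ consist of the $m^d$ sets obtained by choosing one column from each block.

For a finite nonempty $Z\subseteq\mathbb N^k$, define an input $J(Z)$ on the atoms $[k]\times\{0,1\}\times\mathbb N$.

- $R$ contains the tuples $((i,a_i,v_i))_{i\in[k]}$ with $v\in Z$, where $a$ is constant on each block, is $0$ outside the blocks, and is $1$ on an even number of blocks.
- $S_T$ contains the tuples $((i,a_i,v_i))_{i\in T}$ with $v\in Z$ and $\sum_{i\in T}a_i$ odd, padded with $\bot$.

On a proper subset of $T$, all bit patterns occur in both relations. Thus $J(Z)$ is uniform. By parity it separates every $T$. Its parts have sizes $|R|=2^{d-1}|Z|$ and $|S_T|=2^{d-1}|\pi_TZ|$.

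**Case 1: the symbolic evaluation stops at an expanding pair.** Let $Z$ consist of the vectors in $\{0,\dots,M\}^k$ with at most one nonzero entry. For fixed $k$, the input $J(Z)$ has size $N=O(M)$.

By Lemma 4 the two cells share a key. Replacing $v$ by $0$ in the tuples that produce it, we obtain a shared key whose atoms all have last component $0$. Each cell has a column outside the key. Varying $v$ in that column gives at least $M$ tuples of the cell with this key.

The join therefore has at least $M^2$ tuples. For large $M$, this exceeds $2^{\delta k}N^{2-\varepsilon}$.

**Case 2: the symbolic evaluation reaches the output.**

*Every $T\in\mathcal T$ is probed.* Suppose that $T$ is not. Take the inputs $I$ and $I_T$ of Section 3.1, keeping only the parts of $S$ with domain in $\mathcal T$. By Lemma 1, both inputs are uniform and separate every member of $\mathcal T$ other than $T$. So Lemma 4 applies to both.

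On either input, a tuple of $R$ is then in the output exactly when the output has the $R$-cell of $(\#1,\dots,\#k)$. But the correct answers on the two inputs disagree on every tuple of $R$, a contradiction.

*Choice of the input.* Put $n=d\log m$, so that $2n\le k<mn$. We claim that there is $Z\subseteq\{0,1\}^k$ with

$$|Z|\le2^n\qquad\text{and}\qquad|\pi_UZ|\ge2^{n-m}\ \text{ whenever }|U|\ge2n.$$

Take the row space of a uniformly random $n\times k$ matrix over $\mathbb F_2$. If the columns in $U$ have rank less than $n-m$, then some $m$ linearly independent vectors are orthogonal to all of them. For $|U|\ge2n$ this has probability at most $2^{nm}2^{-m|U|}\le2^{-nm}$. There are at most $2^k<2^{nm}$ sets $U$, so a suitable matrix exists.

Since $2^n=m^d$ and $|\pi_TZ|\le2^d$, the input $J(Z)$ has size

$$N\le2^{d-1}m^d+m^d2^{2d-1}\le(4m)^d.$$

*Counting the cost.* Call an $R$-cell *large* if it has at least $2n$ columns, and *small* otherwise. On $J(Z)$, a large cell has at least $2^{n-m}$ tuples. By the inequality of arithmetic and geometric means, a set of fewer than $2n$ columns contains at most $(2n/d)^d=(2\log m)^d$ members of $\mathcal T$.

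We charge each $T\in\mathcal T$ to a large cell in an operand of some step. Suppose first that some small cell has a column set containing $T$, and consider the first such cell.

- It is not the cell of the input $R$, which is large, and it does not come from a constant, whose cells have no columns.
- It is not created by a combination or a join, since these only produce $R$-cells with the column set of an earlier $R$-cell.
- It is not the image of an $S$-cell, since that would leave fewer than $d$ columns.

So it is the image of a large cell under a map, and we charge $T$ to that large cell.

If there is no such small cell, then $T$, being probed, is the column set of the key of a large cell in a join. We charge $T$ to that cell.

Each occurrence of a large cell in an operand receives at most $(2\log m)^d$ charges. Cells in one operand are disjoint, so the cost on $J(Z)$ is at least

$$\frac{m^d}{(2\log m)^d}\,2^{n-m}=2^{-m}\left(\frac{m^2}{2\log m}\right)^d\ge2^{2d-m}N^{2-\varepsilon}.$$

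Since $d\ge m+1$, we have $2d-m\ge d+1>\delta k$. This completes the proof. ∎

## 6 Related Work and Conclusions

The correspondence of [1] is developed further by Angles, Gutierrez and Hernández [2]. Kontchakov and Kostylev [9] study how the non-monotone operators of SPARQL express one another, and prove a conditional exponential lower bound on query size for eliminating ternary OPTIONAL. These results concern expressibility and succinctness. Our lower bounds concern evaluation, and allow plans of any length.

The closest hardness result is due to Birler and Neumann [4]. They show that IN predicates with nulls admit no general subquadratic algorithm unless SAT can be solved faster. Such conditional quadratic bounds go back to the reduction of Williams [12]. Their result covers arbitrary algorithms. Ours cover relational plans, need no assumption, and determine the dependence on $k$.

Unconditional bounds for plans have mostly concerned the exponent of $N$ for a fixed query, as in Atserias, Grohe and Marx [3] and Chen and Schneider [6]. Leinders and Van den Bussche [10] prove that every relational algebra expression has linear or at least quadratic intermediate results. For fixed $k$, DIFF has a linear expression, so their dichotomy alone gives no lower bound for it. The case distinction in Section 5 and the duplication of values in Case 1 adapt their method. The bound in Case 2 is what makes that method informative here.

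Lemma 2 uses an invisible local twist, an idea familiar from Cai, Fürer and Immerman [5]. The markers, precomputed matches and staircase walks of Lemma 3 come from tuple space search in packet classification [11], where lower bounds are also proved for the number of probes in that search scheme. The central binomial coefficient plays a similar role in Hansel's method for identifying a monotone Boolean function [8].

In summary, translating DIFF or MINUS into relational plans costs $\Theta(2^k/\sqrt{k})$ per input tuple in the worst case. The algebra of [1] attains this bound, and adding the other multiset operators of SQL does not lower it. The proofs do not cover order comparisons on data values, row numbering, or multiway joins taken as single steps. We also leave open whether Theorem 3 holds with counting, or for plans chosen separately for each input size.
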